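\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:} }{\hfill$\blacksquare$\par}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\obs}{\beta_{\mathrm{obs}}}
\newcommand{\jam}{\beta_{\mathrm{jam}}}
\newcommand{\Cnc}{C_{\mathrm{nc}}}
\newcommand{\Cord}{C_{\mathrm{ord}}}

\begin{document}

\title{Key-cast over acyclic networks with weakly connected relays and non-causal node-based adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider key-cast from one source over an acyclic network with unit-capacity edges, against an adversary that observes $\ell$ nodes and corrupts $b$ nodes. Sayyari and Langberg achieve the rate $d-b-\ell$ when every node is $d$-vertex connected from the source and the adversary respects the topological order. They ask what happens without the second assumption. We relax both assumptions.

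Suppose that relays are $k$-vertex connected and terminals have $d\ge k$ distinct parents. For a single key and an adversary that acts in topological order, we show that the worst-case key-capacity is exactly $\min\{d-b-\ell,\binom{k-b-\ell+1}{2}\}$, provided $k$ meets the threshold that the earlier work places on $d$. Relay connectivity of about $\sqrt{2d}$ thus suffices for the full rate when $b$ and $\ell$ are fixed. Secrecy is perfect, except that it may fail with arbitrarily small probability when unobserved nodes can overwrite.

With $b$ more units of relay connectivity, the same rate is achievable with perfect secrecy against a non-causal adversary, for all terminals that it does not observe. In particular, $d$-vertex connected networks retain the worst-case capacity $d-b-\ell$ against this adversary once $d\ge 2b+\ell+1+\sqrt{2b}$. Under larger thresholds, the full rate is also achieved for any number of keys.
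\end{abstract}

\begin{IEEEkeywords}
Multiple Key-Cast, Network Coding, Non-Causal Adversaries, Product-Matrix Codes, Perfect Secrecy.
\end{IEEEkeywords}

\section{Introduction}
Secret keys often have to reach their users through relays that cannot be trusted. A compromised relay may record its traffic, alter it, or do both. In \emph{multiple key-cast}, a source must give each of several disjoint terminal sets its own key in spite of such nodes. With one terminal set, the task is called (single) key-cast.

Sayyari and Langberg \cite{SL} study this task against an adversary that observes $\ell_o$ nodes, corrupts $\ell_e$ others, and both observes and corrupts a further $\ell_{oe}$. Write
\[
\ell=\ell_o+\ell_{oe},\qquad b=\ell_e+\ell_{oe}.
\]
Their main theorem gives the rate $d-b-\ell=d-\ell_o-\ell_e-2\ell_{oe}$ on acyclic networks. It requires $d>b+\ell$ for additive errors and $d>\ell_o+2b$ for overwrite errors. This rate cannot be raised when a terminal is fed by only $d$ relay edges. The theorem does, however, rest on two strong assumptions.

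The first is causality: an error injected at a node may not depend on what its descendants see. The scheme needs this because each relay tests its inputs with a secret hash. An adversary that reads the other inputs of a relay before sending its own can learn the hash and defeat the test. Removing causality is posed as an open problem in \cite{SL}. Correcting errors at every node, without hashes, costs another $b$ units of rate.

The second assumption is that all relays, as well as the terminals, are $d$-vertex connected. If relays are only $k$-vertex connected, the theorem gives $k-b-\ell$. The scheme of \cite{SL} for partially-connected nodes has rate at most $1$.

Both assumptions are tied to one feature of the scheme: terminals and relays decode polynomials of the same degree. We remove this feature. Each relay passes to a terminal one evaluation of a \emph{sum of shifted columns} of the source's bivariate polynomial. The sum has much higher degree than a relay's share, yet all but $\ell$ of its coefficients stay secret.

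Our contributions are as follows. Throughout, relays are $k$-vertex connected and terminals have $d\ge k$ distinct parents. For $\mu$ terminal sets, let $\nu=\min\{\mu,\ell+1\}$.

First, we give a perfectly secure scheme against non-causal adversaries (Theorem~\ref{thm:nc}). For $k=d$ it attains the optimal rate $d-b-\ell$ if $d\ge2b+\ell+1+\sqrt{2b}$ for one key, and if $d\ge 2b+\ell+3\nu+\sqrt{2\nu b}$ in general. Only unobserved terminals are required to decode, and we show that this exemption is necessary. Smaller values of $d$ remain open.

Second, for adversaries that act in topological order and $k$ above the thresholds of \cite{SL}, we raise the single-key rate from $k-b-\ell$ to $\min\{d-b-\ell,\binom{k-b-\ell+1}{2}\}$, and we prove a matching converse (Theorems~\ref{thm:ord} and~\ref{thm:conv}). For several keys we determine, to within an additive $\nu$, the relay connectivity needed for the full rate. Secrecy in this second scheme is perfect unless errors are overwrites and $\ell_e>0$. In that case it may fail with arbitrarily small probability.

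Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:nc} presents the construction and treats non-causal adversaries. Section~\ref{sec:ord} treats relay connectivity, and Section~\ref{sec:con} concludes. Complete proofs are in the appendices.

\section{Related Works}\label{sec:rel}
We discuss three lines of work and indicate what we take from each.

\subsection{Key-Cast and Product-Matrix Codes}
Product-matrix codes were introduced for storage in \cite{RSK} and secured against eavesdroppers in \cite{SRK}. In \cite{SRR} they are used to pass secret shares through a network. This mechanism is applied to key-cast in \cite{LE} for one eavesdropping node, and in \cite{SLp} for several. Our relays use it unchanged, in its symmetric form or in the row-and-column form familiar from \cite{BGW}. Both \cite{SLp} and \cite{SL} also treat relays of arbitrarily low connectivity, at rates that depend on further structural parameters. Our theorems require $k>b+\ell$ and do not cover those networks.

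\subsection{Secret Sharing with Low Download}
It is known that a bivariate polynomial can hide quadratically many symbols \cite{SRK,AAPP}. The matching bound for storage is in \cite{PER}, and our converse adapts its cut argument. Communication-efficient secret sharing \cite{HLKB} lowers the download by contacting more parties. It has been combined with repair in \cite{RKV} and with malicious parties in \cite{BJ}. We need a code that combines three properties: shares are regenerated from $k$ parents, the quadratically many hidden symbols are read at one symbol per parent with an overhead of only $\ell$, and different terminal sets read different keys. Lemma~\ref{lem:read} supplies such a code and is the main new ingredient.

\subsection{Active Adversaries and Causality}
A short secret hash turns errors into erasures \cite{Jaggi}, and we use the hash test of \cite{SL}. The thresholds for secure transmission over disjoint paths are due to Zhang et al.\ \cite{Zhang}, and a perfectly secure version is given in \cite{SL}. Error correction with product-matrix codes appears in \cite{RSRK,SRR}. It needs no causality assumption and yields the rate $d-2b-\ell$ here. Adversaries constrained by a topological order are studied for edges in \cite{HC}.

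\section{System Model}\label{sec:model}

\paragraph{Notation}
We write $[\mu]=\{1,\dots,\mu\}$. The space of polynomials in $\F[x]$ of degree less than $n$ is $P_n$. For a polynomial $F(x,y)$, the coefficient of $y^j$ is $[y^j]F\in\F[x]$. Entropies are in base $q$.

\paragraph{Network Model}
The network is a directed acyclic multigraph with node set $\mathcal V$ and unit-capacity edges. The source $s$ has no incoming edges and holds all the randomness, denoted $\omega$. The terminals $\mathcal T$ have no outgoing edges and are partitioned into nonempty sets $\mathcal T_1,\dots,\mathcal T_\mu$. All other nodes are \emph{relays}. A node is \emph{$k$-vertex connected} if it is reached by $k$ internally disjoint paths from $s$, where parallel source edges count separately.

\begin{definition}[$(k,d)$-Network]
The \emph{fan-in} of a node is the number of its edges from $s$ plus the number of its distinct relay parents. For $k\le d$, a \emph{$(k,d)$-network} is one in which every relay has fan-in at least $k$ and every terminal has fan-in at least $d$.
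\end{definition}

A $k$-vertex connected node has fan-in at least $k$. Conversely, every node $v\ne s$ of a $(k,d)$-network is $k$-vertex connected. Indeed, suppose $v$ has $c<k$ source edges, and delete them along with fewer than $k-c$ relays other than $v$. Each remaining non-source node keeps an incoming edge, so a backward walk from $v$ reaches $s$. Menger's theorem gives the other $k-c$ paths. The networks of \cite[Theorem~1]{SL} are therefore exactly the $(d,d)$-networks.

\paragraph{Key-Codes}
A code of blocklength $N$ and rate $R$ sends $N$ symbols of $\F$ on each edge. They are a function of $\omega$ if the tail is $s$, and of the symbols received by the tail otherwise. The key $K_i$ of $\mathcal T_i$ is a function of $\omega$ and is uniform on a set of size $q^{NR}$. As in \cite{SL}, the designer chooses the field.

\paragraph{Adversary Model}
The adversary knows the code and has private coins. It picks disjoint sets $\beta_o,\beta_e,\beta_{oe}\subseteq\mathcal V\setminus\{s\}$ of sizes at most $\ell_o,\ell_e,\ell_{oe}$. It observes $\obs=\beta_o\cup\beta_{oe}$ and jams $\jam=\beta_e\cup\beta_{oe}$. An \emph{error pattern} $z$ acts on the symbols leaving $\jam$. Under \emph{additive} jamming it adds offsets to them, and under \emph{overwrite} jamming it replaces any of them by chosen values. The \emph{view} $X_v(\omega,z)$ consists of all symbols received by $v$. We write $X_U^0$ for the error-free views of a node set $U$. We consider two adversaries.
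\begin{itemize}
\item \textbf{Ordered:} The adversary fixes a topological order. The errors on edges entering $v$ depend on its coins and on the views of observed nodes that precede $v$. Its \emph{observation} is its coins and the views of $\obs$.
\item \textbf{Non-causal:} The adversary is given $X_v(\omega,z)$ for every $v\in\obs$ and \emph{every} pattern $z$, and then selects the pattern to apply. Its \emph{observation} is its coins and this whole table.
\end{itemize}
In \cite{SL}, the error at a node may depend on all observed non-descendants. Such dependencies can be circular, as when two jammed nodes each react to a child of the other. If they create no cycle with the network edges, the strategy is ordered. The non-causal adversary covers every way of basing errors on the observed nodes.

\paragraph{Requirements}
For an error tolerance $\epsilon$, the following must hold under every strategy.
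\begin{itemize}
\item \textbf{Reliability:} Each $t\in\mathcal T_i$ outputs $K_i$ with probability at least $1-\epsilon$. Against a non-causal adversary, this is required only for $t\notin\obs$ (see Remark~\ref{rem:obs}).
\item \textbf{Perfect Secrecy:} If $\mathcal T_i\cap\obs=\emptyset$, the observation is independent of $K_i$.
\end{itemize}
Terminals of other sets may be observed, so one secrecy constraint involves up to $\nu=\min\{\mu,\ell+1\}$ sets. (For $\ell=0$ the constraint is void, and the keys may coincide.)

In one case we use a weaker notion. A code has \emph{$\epsilon$-secrecy} if, for every such $i$, the key $K_i$ is independent of $X^0_{\obs}$, and under every strategy the observation agrees with probability at least $1-\epsilon$ with a variable independent of $K_i$.

\begin{definition}[Worst-Case Key-Capacity]\label{def:cap}
The key-capacity of a network is the supremum of those $R$ for which, for every $\epsilon>0$, some code of rate at least $R-\epsilon$ meets the requirements. Its infimum over $(k,d)$-networks with $\mu$ terminal sets is $\Cnc(k,d)$ for the non-causal adversary and $\Cord(k,d)$ for the ordered one. For $\Cord$ under overwrite jamming with $\ell_e>0$, and only there, we require $\epsilon$-secrecy in place of perfect secrecy.
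\end{definition}

\section{Multiple Key-Cast against Non-Causal Adversaries}\label{sec:nc}
We first describe the code on which both of our schemes are built. For an integer $m\ge1$, let
\[
\Phi(m)=
\begin{cases}
\binom{m+1}{2}, & \nu=1,\\[1ex]
m\cdot\max\bigl\{1,\lfloor\frac{m+\nu-1}{2\nu}\rfloor\bigr\}, & \nu\ge2.
\end{cases}
\]
In both cases,
\begin{equation}\label{eq:phi}
\Phi(m)\ge m\quad\text{and}\quad \Phi(m)\ge\frac{m(m-\nu)}{2\nu}.
\end{equation}

Let $q$ be a large prime. Give distinct nonzero \emph{labels} in $\F$ to the relays and to the edges leaving $s$. An edge leaving a relay inherits the label of that relay. We write $\rho_v$ and $\rho_e$ for the labels of a relay $v$ and an edge $e$.

The source uses a space $\mathcal F$ of polynomials $F(x,y)$ of degree less than $n$ in each variable. This is either the space of symmetric ones (\emph{width} $w=1$) or the space of all of them (width $w=2$). The \emph{share} of a label $\rho$ is
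\[
S_\rho(F)=
\begin{cases}
F(x,\rho), & w=1,\\
\bigl(F(x,\rho),\,F(\rho,x)\bigr), & w=2.
\end{cases}
\]
In either case $S_\rho(F)$ linearly determines $F(\rho,y)$, and also the value $S_{\rho'}(F)(\rho)$ for any label $\rho'$.

\begin{lemma}[High-degree readout]\label{lem:read}
Let $1\le m\le R\le\Phi(m)$ be integers, and put $n=\ell+m$ and $D=\ell+R$. For every sufficiently large prime $q$, there are a width $w$ and linear maps $\tau_1,\dots,\tau_\mu:\mathcal F\to P_D^w$ with the following properties. Let $\kappa_i(F)\in\F^{wR}$ list the coefficients of $x^\ell,\dots,x^{D-1}$ in $\tau_i(F)$.
\begin{enumerate}
\item[(a)] For every label $\rho$, the value $\tau_i(F)(\rho)$ is a linear function of $S_\rho(F)$.
\item[(b)] Let $O$ be a set of labels and $J\subseteq[\mu]\setminus\{i\}$, with $|O|+|J|\le\ell$. Then $\kappa_i$ maps
\[
\{F: S_\rho(F)=0\ \forall\rho\in O,\ \ \tau_j(F)=0\ \forall j\in J\}
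\]
onto $\F^{wR}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:read}. For one key we take $\tau(F)=\sum_j x^{\sigma_j}[y^{\ell+j}]F$. If $\Pi$ has degree $\ell$ and vanishes on $O$, the observed shares are unchanged by adding $\Pi(x)\Pi(y)G(x,y)$ to $F$. The symmetric polynomial $G$ has $\binom{m+1}{2}$ free coefficients. We choose the shifts $\sigma_j$ so that these coefficients produce leading terms of every degree from $\ell$ to $D-1$. For several keys, the terminal sets use disjoint groups of columns.
\end{proof}

For example, let $\ell=1$, $m=2$, $R=3$ and $F=\sum_{i,j\le2}f_{ij}x^iy^j$ with $f_{ij}=f_{ji}$. Then
\[
\tau(F)=f_{01}+(f_{11}+f_{02})x+2f_{12}x^2+f_{22}x^3 .
\]
The last three coefficients are independent of any one share. Against one passive node, relays with three parents thus support rate $3$ to terminals with four parents.

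We now place the code on a $(k,d)$-network. For each relay $v$, fix a set $I(v)$ of $k$ incoming edges with distinct labels, and put $g_v=S_{\rho_v}$ and $n_v=n$. For each terminal $v\in\mathcal T_i$, fix $d$ such edges, and put $g_v=\tau_i$ and $n_v=D$. At most $b$ edges of $I(v)$ are jammed. The tail of $e\in I(v)$ is the source or can compute $g_v(F)(\rho_e)$ linearly from its share.

Algorithm~\ref{alg} gives the scheme. Unused symbols are set to zero. Each of our two achievability theorems specifies which nodes are \emph{checking nodes}, how their check data is delivered, and the number $M_0$ of discarded blocks.

\begin{algorithm}[t]
\caption{Multiple key-cast in $(k,d)$-networks}\label{alg}
\begin{algorithmic}[1]
\State The source draws independent uniform $F_0,\dots,F_{M-1}\in\mathcal F$.
\State For each checking node $v$, it draws an independent uniform $\alpha_v\in\F$ and delivers the check data
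\[
\alpha_v,\qquad h_v=\textstyle\sum_{r}\alpha_v^{\,r}\,g_v(F_r)\in P_{n_v}^w .
\]
\ForAll{$v\neq s$ in topological order}
\State Each $e\in I(v)$ carries $g_v(F_r)(\rho_e)$ for all $r$. Let $y_{e,r}\in\F^w$ be the received values.
\If{$v$ is a checking node}
\State Edge $e$ \emph{passes} if $\sum_r\alpha_v^{\,r}y_{e,r}=h_v(\rho_e)$.
\State $v$ interpolates each $g_v(F_r)$ from the first $n_v$ passing edges (from the first $n_v$ edges if too few pass).
\Else
\State $v$ finds each $g_v(F_r)$ by Reed--Solomon decoding.
\EndIf
\EndFor
\State Terminals in $\mathcal T_i$ output $K_i=(\kappa_i(F_r))_{M_0\le r<M}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Non-causal adversary]\label{thm:nc}
Let $2b+\ell<k\le d$. Under additive or overwrite jamming, and with perfect secrecy,
\[
\Cnc(k,d)\ge\min\{d-b-\ell,\ \Phi(k-2b-\ell)\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:nc}. We take $n\le k-2b$, so relays correct all errors whatever the adversary knows. Lemma~\ref{lem:read} still allows the terminals a code of dimension up to $d-b$. Only terminals use hashes. An observed terminal can be misled, but it forwards nothing.
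\end{proof}

\begin{corollary}[$d$-vertex connected networks]\label{cor:nc}
Suppose that $d\ge2b+\ell+3\nu+\sqrt{2\nu b}$, or that $\mu=1$ and $d\ge2b+\ell+1+\sqrt{2b}$. Then, under both jamming models,
\[
\Cnc(d,d)=d-\ell_o-\ell_e-2\ell_{oe}.
\]
\end{corollary}

\begin{proof}
Put $m=d-2b-\ell$. Theorem~\ref{thm:nc} gives this rate when $\Phi(m)\ge m+b$. By \eqref{eq:phi}, it suffices that $m(m-3\nu)\ge2\nu b$. For $\mu=1$ the condition is $m(m-1)\ge2b$. The upper bound is part of Theorem~\ref{thm:conv} below.
\end{proof}

\begin{remark}[Observed terminals]\label{rem:obs}
An observed terminal has already lost the secrecy of its key, and it has to be exempted from decoding. Suppose $\ell_o\ge1$ and $d\ge2b+\ell$. If observed terminals must also decode against a non-causal adversary, then some $(d,d)$-network has capacity at most $d-2b-\ell$. We prove this in Appendix~\ref{app:conv}.
\end{remark}

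\section{Multiple Key-Cast with Weakly Connected Relays}\label{sec:ord}
Against an ordered adversary the relays can use hashes too, which saves $b$ units of connectivity. Their check data then travels on disjoint paths, as in \cite{SL}. Call a path \emph{read} if it has an internal node in $\obs$, and \emph{written} if it has one in $\jam$. The next lemma is a low-rate form of results in \cite{Zhang,SL}. For completeness, Appendix~\ref{app:path} derives it from the tools of \cite{RB,CDFPW}.

\begin{lemma}[One symbol over disjoint paths]\label{lem:path}
Let $q>3k+3$ be prime, and suppose that
\begin{equation}\label{eq:thr}
k>\begin{cases} b+\ell, & \text{additive jamming},\\ \ell_o+2b, & \text{overwrite jamming}.\end{cases}
\end{equation}
A symbol $\xi\in\F$ can be randomly encoded into $k$ packets of $3k+3$ symbols each, forwarded along $k$ internally disjoint paths, so that:
\begin{enumerate}
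\item[(a)] the joint law of any $\ell$ packets does not depend on $\xi$;
\item[(b)] if the errors are a function of the packets sent on read paths, the receiver recovers $\xi$ with probability at least $1-6k^2/q$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Ordered adversary]\label{thm:ord}
Let $k\le d$ satisfy \eqref{eq:thr}. Then
\[
\Cord(k,d)\ge\min\{d-b-\ell,\ \Phi(k-b-\ell)\}.
\]
Secrecy is perfect under additive jamming, and under overwrite jamming with $\ell_e=0$. In the remaining case the codes have $\epsilon$-secrecy.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:ord}. We run Algorithm~\ref{alg} with $n\le k-b$ and make every non-source node a checking node. The errors entering $v$ are fixed before the view of $v$ is available, so they are independent of $\alpha_v$. The outcomes of the tests may leak a bounded number of linear combinations of the blocks. Discarding $2|\mathcal V|$ blocks removes this leakage.
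\end{proof}

\begin{remark}
For $k=d$, Theorem~\ref{thm:ord} returns the rate and thresholds of \cite[Theorem~1]{SL}. That theorem states perfect secrecy for overwrite jamming with $\ell_e>0$ as well. Its proof computes the leakage from correctly decoded shares, and does not treat executions in which a relay accepts a forgery. Our $\epsilon$ accounts for those executions. In Theorem~\ref{thm:nc} they never occur.
\end{remark}

\begin{theorem}[Converse]\label{thm:conv}
Let $b+\ell<k\le d$. Under both jamming models, $\Cord(k,d)$ and $\Cnc(k,d)$ are at most
\[
\min\Bigl\{d-b-\ell,\ \frac1\nu\binom{k-b-\ell+\nu}{2}\Bigr\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:conv}. The first term is the cut at a terminal. For the second, all traffic passes through $k$ relays, each a child of all the earlier ones, so that the $j$-th needs only $k-j+1$ source edges. The adversary observes the first few and jams the next $b$. The remaining source edges must carry $\nu$ keys.
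\end{proof}

\begin{corollary}[Capacity and relay connectivity]\label{cor:ord}
Let $k\le d$ satisfy \eqref{eq:thr}, and put $R^\star=d-b-\ell$. With secrecy as in Definition~\ref{def:cap}, a single key has
\[
\Cord(k,d)=\min\Bigl\{R^\star,\ \binom{k-b-\ell+1}{2}\Bigr\}.
\]
For any number of keys, put $k^\star=b+\ell+\sqrt{2\nu R^\star}$. Then:
\begin{itemize}
\item $\Cord(k,d)=R^\star$ if $k\ge k^\star+\nu$;
\item $\Cnc(k,d)=R^\star$ if $k\ge k^\star+b+\nu$;
\item both are less than $R^\star$ if $k\le k^\star-\nu$.
\end{itemize}
For a single key, the term $+\nu$ can be dropped in the first two items.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:nc}--\ref{thm:conv}. By \eqref{eq:phi}, $\Phi(m)\ge R^\star$ when $m\ge\sqrt{2\nu R^\star}+\nu$. For one key, $\Phi(m)\ge m^2/2$. For the last item, use $\binom{m+\nu}{2}<(m+\nu)^2/2$.
\end{proof}

\begin{remark}
Take one key, $\ell_o=\ell_e=\ell_{oe}=1$ and $d=104$. For rate $100$, \cite[Theorem~1]{SL} needs $104$-vertex connected relays. Connectivity $18$ is necessary and sufficient against the ordered adversary, and $20$ suffices against the non-causal one. At connectivity $18$, the earlier theorem gives rate $14$.

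Our schemes ask only for fan-in $d$ at the terminals, so the rate can exceed the vertex connectivity of every node. The converse is for this same class. We do not claim that it holds when terminals are required to be $d$-vertex connected.
\end{remark}

\section{Conclusion}\label{sec:con}
Letting terminals decode polynomials of higher degree than relays preserves the rate $d-\ell_o-\ell_e-2\ell_{oe}$ under weaker assumptions. For fixed adversary sizes and large $d$, relay connectivity of order $\sqrt d$ suffices, and causality is not needed for the unobserved terminals to decode.

Several questions remain. We do not know $\Cnc(d,d)$ in general below the thresholds of Corollary~\ref{cor:nc}, or whether the extra $b$ units of connectivity in Theorem~\ref{thm:nc} are necessary. For several keys, our bounds on $\Cord(k,d)$ do not match for all $k$. It is also open whether Theorem~\ref{thm:ord} holds with perfect secrecy when unobserved nodes can overwrite.

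\appendices

\section{Proof of Lemma~\ref{lem:read}}\label{app:read}
In each construction below, $\tau_i(F)(\rho)$ is a linear function of $F(\rho,y)$, which gives (a). Let $\mathcal F_0$ be the subspace in (b). We show that
\begin{equation}\label{eq:goal}
\tau_i(\mathcal F_0)\supseteq(\Pi\cdot P_R)^w
\end{equation}
for some monic $\Pi$ of degree $\ell$. This proves (b), since the map from $f\in P_R$ to the coefficients of $x^\ell,\dots,x^{D-1}$ in $\Pi f$ is triangular with unit diagonal. Note that $|J|\le\nu-1$.

\subsection*{Case 1: $\nu=1$}
Here $J=\emptyset$. Take $w=1$. Set $\sigma_{m-1}=R-m$. As long as $\sigma_j>0$, set $\sigma_{j-1}=\max\{\sigma_j-j,0\}$. Since $R-m\le\binom m2=\sum_{j=1}^{m-1}j$, the process stops at an index $j_0\ge0$, and
\[
0=\sigma_{j_0}<\dots<\sigma_{m-1}=R-m .
\]
For $j>j_0$ we have $\sigma_j\le\sigma_{j-1}+j$. Hence the integer intervals $[\sigma_j,\sigma_j+j]$, $j_0\le j<m$, have union $[0,R-1]$. For every $i$, let
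\[
\tau_i(F)=\sum_{j=j_0}^{m-1}x^{\sigma_j}\,[y^{\ell+j}]F .
\]
Its degree is at most $(R-m)+(n-1)=D-1$.

Let $\Pi$ be monic of degree $\ell$ and vanish on $O$. For $0\le a<m$, put
\[
c_a(x)=\sum_{j=j_0}^{m-1}x^{\sigma_j}\,[y^{\ell+j}]\bigl(y^a\Pi(y)\bigr).
\]
The polynomial $y^a\Pi(y)$ is monic of degree $\ell+a$. So $c_a=0$ if $a<j_0$, and otherwise $c_a$ is monic of degree $\sigma_a$.

For $j_0\le j<m$ and $0\le a\le j$, the polynomial
\[
F=\Pi(x)\Pi(y)\,(x^ay^j+x^jy^a)
\]
lies in $\mathcal F_0$, and $\tau_i(F)=\Pi\cdot(x^ac_j+x^jc_a)$. The term $x^ac_j$ is monic of degree $\sigma_j+a$. The term $x^jc_a$ is zero or monic of degree $\sigma_a+j$. In the latter case $\sigma_a+j\le\sigma_j+a$, because the shifts are strictly increasing integers. The coefficient of $x^{\sigma_j+a}$ in the sum is therefore $1$ or $2$. As $q$ is odd, the sum has degree exactly $\sigma_j+a$. Every degree in $[0,R-1]$ occurs, so these sums span $P_R$, and \eqref{eq:goal} follows.

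\subsection*{Case 2: $\nu\ge2$ and $R=m$}
This is the readout of \cite{SLp}. Take $w=1$, choose distinct $\theta_1,\dots,\theta_\mu$ that are not labels, and let $\tau_i(F)=F(x,\theta_i)$. Let $\Pi$ be monic of degree $\ell$, vanishing on $O\cup\{\theta_j:j\in J\}$ but not at $\theta_i$. For $f\in P_m$, the polynomial
\[
F=\Pi(x)\Pi(y)\bigl(f(x)+f(y)-f(\theta_i)\bigr)
\]
lies in $\mathcal F_0$, and $\tau_i(F)=\Pi(\theta_i)\,\Pi f$. This gives \eqref{eq:goal}.

\subsection*{Case 3: $\nu\ge2$ and $R>m$}
Take $w=2$ and $c=\lceil R/m\rceil$. From $m<R\le\Phi(m)$ we get $2c\nu\le m+\nu-1$. For $0\le a<c$, put $\sigma_a=\min\{am,R-m\}$. The intervals $[\sigma_a,\sigma_a+m-1]$ have union $[0,R-1]$. Choose distinct points $\theta_{i,p,a}$ that are not labels, for $i\in[\mu]$, $p\in\{1,2\}$ and $0\le a<c$. Define component $p$ of $\tau_i(F)$ to be
\[
\sum_{a=0}^{c-1}x^{\sigma_a}F(x,\theta_{i,p,a})\in P_D .
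\]
Let $\Theta$ consist of $O$ and all points $\theta_{j,p,a}$ with $j\in J\cup\{i\}$. Then
\[
|\Theta|\le\ell-|J|+2c(|J|+1)\le\ell-\nu+1+2c\nu\le n .
\]
Let $\Pi$ be monic of degree $\ell$ and vanish on $O$. Given $p$ and $a$, choose $L\in P_n$ that equals $1$ at $\theta_{i,p,a}$ and $0$ on the rest of $\Theta$. For $f\in P_m$, the polynomial $F=\Pi(x)f(x)L(y)$ lies in $\mathcal F_0$. Component $p$ of $\tau_i(F)$ is $\Pi x^{\sigma_a}f$, and the other component is zero. These vectors span $(\Pi\cdot P_R)^w$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:nc}}\label{app:nc}
Let $R$ be the claimed rate and $m=\min\{R,k-2b-\ell\}$. Then $m\le R\le\Phi(m)$, so Lemma~\ref{lem:read} applies, with $n\le k-2b$ and $D\le d-b$.

\subsection*{Encoding}
Run Algorithm~\ref{alg} with $M_0=0$ and with the terminals as the checking nodes. The check data of a terminal $t$ has $1+wD$ symbols. For each such symbol $\xi$, the source draws a fresh symmetric polynomial $A(x,y)$ of degree at most $\ell$ in each variable, uniform subject to $A(0,0)=\xi$. For every relay $v$, each edge $e\in I(v)$ carries $A(\rho_e,\rho_v)$. Each edge $e\in I(t)$ carries $A(\rho_e,0)$. Other terminals are sent nothing about $A$.

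\subsection*{Decoding}
Fix any error pattern and proceed in topological order. Suppose all earlier relays have decoded correctly. A relay $v$ then receives $k$ evaluations of each polynomial it needs, and at most $b$ are wrong. These polynomials have degree less than $k-2b$. So $v$ recovers every $g_v(F_r)$ and every $A(x,\rho_v)$ exactly. Since $d\ge k$, each terminal likewise recovers its polynomials $A(x,0)$, and hence its check data.

It follows that the symbols a node transmits, before jamming, do not depend on the error pattern. Thus $X_v(\omega,z)$ is determined by $z$ and the error-free view of $v$. The observation of the non-causal adversary is therefore a function of $X^0_{\obs}$ and its coins.

\subsection*{Security Proof}
We claim the following for every set $U$ of at most $\ell$ non-source nodes.
\begin{quote}
$(\star)$ Given all $F_r$ and all $\alpha_v$ with $v\notin U$, the law of $X_U^0$ depends only on $(g_v(F_r))_{v\in U,\,0\le r<M}$.
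\end{quote}
The data symbols in $X_U^0$ are evaluations of these $g_v(F_r)$. A polynomial $A$ meant for a terminal $t\in U$ is generated from the $g_t(F_r)$ and fresh randomness. A polynomial $A$ meant for another terminal enters $X^0_U$ only through $A(x,\rho)$ for $\rho\in O$, where $O$ is the set of labels of relays in $U$. Let $\Pi=\prod_{\rho\in O}(x-\rho)$, so that $\Pi(0)\ne0$. Adding a multiple of $\Pi(x)\Pi(y)$ to $A$ changes $\xi$ arbitrarily and preserves these shares. So their law does not depend on $\xi$. The polynomials $A$ use independent randomness, and $(\star)$ follows.

We draw two consequences.
\begin{enumerate}
\item[(i)] If $U\cap\mathcal T_i=\emptyset$, then $K_i$ is independent of $X_U^0$. Indeed, given $(g_v(F_r))_{v\in U}$, the block $F_r$ is uniform on a coset of the subspace in Lemma~\ref{lem:read}(b), where $J$ indexes the terminal sets that meet $U$. So $\kappa_i(F_r)$ is uniform, independently over $r$. By $(\star)$, conditioning further on $X^0_U$ does not change this.
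\item[(ii)] If a checking node $v$ is not in $U$, then $\alpha_v$ is independent of the pair $((F_r)_r,X_U^0)$.
\end{enumerate}
With $U=\obs$, (i) gives perfect secrecy.

\subsection*{Decoding Error Probability}
Let $t\notin\obs$ be a terminal and $e\in I(t)$. Put $\Delta_{e,r}=y_{e,r}-g_t(F_r)(\rho_e)$. In both jamming models, these differences are functions of the $F_r$, of $X_{\obs}^0$ and of the coins. By (ii), they are independent of $\alpha_t$. The edge passes exactly when $\sum_r\alpha_t^{\,r}\Delta_{e,r}=0$. If some $\Delta_{e,r}$ is nonzero, this has probability less than $M/q$. At least $d-b\ge D$ edges are unaltered, and they pass. Hence $t$ errs with probability at most $bM/q$.

\subsection*{Rate Analysis}
Each key has $wMR$ symbols, and each edge carries at most $wM+|\mathcal T|(1+wD)$ symbols. Choose $M$ so that the ratio is at least $R-\epsilon$. Then choose $q$ so that $bM/q\le\epsilon$. \hfill$\blacksquare$

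\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
Since $\ell_o+2b\ge b+\ell$, we have $k-b>\ell$ in both models.

\subsection*{Encoding}
Let $\xi_1,\dots,\xi_k$ be Shamir shares of $\xi$, so that any $\ell$ are independent of $\xi$ and any $\ell+1$ determine it. For all $i,j\in[k]$, draw independent uniform $a_{ij},a'_{ij}$ and put $\lambda_{ij}=a_{ij}\xi_j+a'_{ij}$, as in \cite{RB}. The \emph{body} of packet $i$ is
\[
\boldsymbol u=\bigl(\xi_i,\ (a_{ij},a'_{ij})_{j\in[k]},\ (\lambda_{ji})_{j\in[k]}\bigr)\in\F^{p},
\]
where $p=3k+1$. Following \cite{CDFPW}, the packet also holds a fresh uniform $\gamma$ and the tag $\gamma^{p+2}+\sum_{c=1}^p u_c\gamma^c$. Packet $i$ depends on the shares only through $\xi_i$, which proves (a).

\subsection*{Decoding}
The receiver discards packets whose tag is wrong. Among the others, packet $i$ \emph{approves} packet $j$ if the received values satisfy $\hat\lambda_{ij}=\hat a_{ij}\hat\xi_j+\hat a'_{ij}$. A share is kept if its packet has at least $k-b$ approvals. The receiver reconstructs $\xi$ from the first $\ell+1$ kept shares. The packets on unwritten paths approve one another and themselves, so at least $k-b\ge\ell+1$ shares are kept.

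\subsection*{Decoding Error Probability}
It remains to exclude that an altered share is kept. Let path $i$ be unread and $j\ne i$. The received packet $j$ is a function of the sent packet $j$ and the read packets. These involve $a_{ij}$ only through $\lambda_{ij}$, where it is masked by $a'_{ij}$. So the event
\[
\hat\xi_j\ne\xi_j\quad\text{and}\quad\hat\lambda_{ij}-\lambda_{ij}=a_{ij}(\hat\xi_j-\xi_j)
\]
has probability at most $1/q$. Except with probability $k^2/q$, then, no unread packet with an intact body approves an altered share.

Under overwrite jamming, an altered share can now be approved only from the at most $b$ written paths and the at most $\ell_o$ paths that are read but not written. This is fewer than $k-b$ approvals.

Under additive jamming, the offsets on an unread path are independent of its $\gamma$. Suppose they change the body. The tag test is then a polynomial equation in $\gamma$ of degree at most $p+1$. It is nontrivial: if $\gamma$ is shifted by $\delta\ne0$, the coefficient of $\gamma^{p+1}$ is $(p+2)\delta\ne0$, and otherwise the body offsets appear as coefficients. So, except with probability $k(p+1)/q$, all such packets are discarded. An altered share is then approved only from read paths, of which there are at most $\ell<k-b$.

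The total failure probability is at most $(k^2+k(3k+2))/q\le6k^2/q$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:ord}}\label{app:ord}
Let $R$ be the claimed rate and $m=\min\{R,k-b-\ell\}$. Lemma~\ref{lem:read} applies, with $n\le k-b$ and $D\le d-b$.

\subsection*{Encoding and Decoding}
Run Algorithm~\ref{alg} with $M_0=2|\mathcal V|$ and with every $v\ne s$ as a checking node. The check data of $v$ has at most $2d+1$ symbols. Each is sent to $v$ by an independent use of Lemma~\ref{lem:path}. Relays forward these packets unchanged, in separate slots. Each node runs its tests with the check data it decodes.

Property $(\star)$ of Appendix~\ref{app:nc} still holds. Packets meant for $v\in U$ are generated from the $g_v(F_r)$ and fresh randomness. In each use of the lemma for $v\notin U$, the set $U$ sees at most $\ell$ packets, and Lemma~\ref{lem:path}(a) applies. Hence consequences (i) and (ii) hold as well.

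\subsection*{Decoding Error Probability}
Define an \emph{ideal} execution with the same randomness and strategy, in which each relay computes its outgoing data from its true shares, whatever it has decoded. If no relay decodes wrongly in the ideal execution, the real execution is identical to it.

In the ideal execution, the view of a node is determined by its error-free view and by the errors on edges entering it or earlier nodes. Fix $v\ne s$, and let $U=\obs\setminus\{v\}$. By induction along the adversary's order, all errors on edges entering $v$ or earlier nodes are functions of $X_U^0$ and the coins.

Consider one use of Lemma~\ref{lem:path} for $v$, and fix all randomness except that of its encoding. Then $X_U^0$, and with it the errors on the $k$ paths, are functions of the read packets. So the symbol is decoded wrongly with probability at most $6k^2/q$.

By (ii), the differences $y_{e,r}-g_v(F_r)(\rho_e)$ are independent of $\alpha_v$. As in Appendix~\ref{app:nc}, the probability that some edge with altered data passes the test with the true check data is at most $bM/q$. At least $n_v$ edges are unaltered. Therefore all nodes decode correctly, in both executions, except with probability at most
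\begin{equation}\label{eq:err}
|\mathcal V|\,\bigl(6k^2(2d+1)+bM\bigr)/q .
\end{equation}

\subsection*{Rate Analysis}
Each key has $w(M-M_0)R$ symbols. Each edge carries at most $wM+|\mathcal V|(2d+1)(3k+3)$ symbols. Choose $M$ so that the ratio is at least $R-\epsilon$. Then choose $q$ so that \eqref{eq:err} is at most $\epsilon$.

\subsection*{Security Proof}
Let $\mathcal T_i\cap\obs=\emptyset$. The ideal observation is a function of $X^0_{\obs}$ and the coins, so it is independent of $K_i$ by (i). The real observation equals it with probability at least $1-\epsilon$. This proves $\epsilon$-secrecy in both jamming models.

Now assume additive jamming. Fix the coins, all $\alpha_v$, and the randomness used in Lemma~\ref{lem:path}. These are independent of the blocks. Put
\[
\boldsymbol F(\zeta)=\sum_{r<M}F_r\zeta^r,\qquad \Gamma(F)=(g_v(F))_{v\in\obs}.
\]
We show that a simulator can compute the real observation from all $\Gamma(F_r)$ and from the values of $\boldsymbol F$ at no more than $M_0$ adaptively chosen points.

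The simulator first asks for every $\boldsymbol F(\alpha_v)$. Since $h_v=g_v(\boldsymbol F(\alpha_v))$, it now knows all packets sent by the source. It then visits the nodes in the adversary's order. For each relay visited, it records the differences between the decoded shares and the true ones. At a node $v$ it proceeds as follows.
\begin{enumerate}
\item It finds the errors on edges entering $v$ from the earlier observed views. This gives the packets received by $v$, and hence the decoded check data $(\hat\alpha_v,\hat h_v)$.
\item It finds each $\Delta_{e,r}=y_{e,r}-g_v(F_r)(\rho_e)$. This is the additive error on $e$ plus a linear function of the differences recorded for the tail of $e$.
\item It asks for $\boldsymbol F(\hat\alpha_v)$. It can then tell which edges pass, because
\[
\sum_r\hat\alpha_v^{\,r}y_{e,r}=g_v(\boldsymbol F(\hat\alpha_v))(\rho_e)+\sum_r\hat\alpha_v^{\,r}\Delta_{e,r}.
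\]
\item It interpolates the $\Delta_{e,r}$ on the edges that $v$ uses. By linearity, this gives the differences to record for $v$.
\item If $v$ is observed, it obtains the $y_{e,r}$ from $\Gamma(F_r)$ and $\Delta_{e,r}$. It then has the whole view of $v$.
\end{enumerate}

Given all the values supplied to the simulator, $\boldsymbol F$ is uniform on a coset of the space of polynomials of degree less than $M$, with coefficients in $\ker\Gamma$, that vanish at the queried points. Let $Q\in\F[\zeta]$ be monic of degree $M_0$ and vanish at those points. The space contains $Q\boldsymbol G$ for every $\boldsymbol G$ of degree less than $M-M_0$ with coefficients in $\ker\Gamma$. By triangularity, the coefficients of $\zeta^{M_0},\dots,\zeta^{M-1}$ in $Q\boldsymbol G$ range over all of $(\ker\Gamma)^{M-M_0}$. By Lemma~\ref{lem:read}(b), $\kappa_i$ maps $\ker\Gamma$ onto $\F^{wR}$. So $K_i$ is uniform on the coset, and secrecy is perfect.

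Finally, if $\ell_e=0$, every jammed node is observed and precedes its children. The adversary then knows each symbol it overwrites, so its strategy is an ordered additive one. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:conv} and Remark~\ref{rem:obs}}\label{app:conv}
Consider a code of blocklength $N$, rate $R$ and error $\epsilon\le1/4$. Put $\eta=h(2\epsilon)+2\epsilon NR$, where $h$ is the binary entropy. This bounds every Fano term below. Each rate bound follows by dividing by $N$ and letting $\epsilon\to0$.

We use secrecy only for error-free views, so the proof also covers $\epsilon$-secrecy. To \emph{silence} a set of $b$ relays, the adversary adds fresh uniform noise to their outputs, or overwrites them with it. The symbols received from these relays are then independent of $\omega$.

\subsection*{The Bound $d-b-\ell$}
Take $d$ relays, each with $d$ edges from $s$. Give every terminal one edge from each relay. Partition the relays into sets $A,B,E$ of sizes $\ell$, $b$ and $d-b-\ell$. For a set $W$ of relays, let $Y_W$ be their error-free messages to a fixed $t\in\mathcal T_1$. Silencing $B$ gives $H(K_1\mid Y_A,Y_E)\le\eta$. Secrecy against $A$ then gives
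\begin{equation}\label{eq:cut}
NR=H(K_1\mid Y_A)\le H(Y_E)+\eta\le N|E|+\eta .
\end{equation}

\subsection*{The Binomial Bound}
Take relays $p_1,\dots,p_k$, where $p_j$ has one edge from each earlier $p_i$ and $k-j+1$ edges from $s$. Add $d$ more relays, each with one edge from every $p_j$. Give every terminal one edge from each of these $d$ relays. This is a $(k,d)$-network.

Let $a=\ell-\nu+1\ge0$ and $A=\{p_1,\dots,p_a\}$. Choose $t_i\in\mathcal T_i$ for $i\le\nu$. The set $A\cup\{t_1,\dots,t_{i-1}\}$ has at most $\ell$ nodes, so its error-free views are independent of $K_i$. Also, the entropy of $K_j$ given the error-free view of $t_j$ is at most $\eta$. Hence
\[
H(K_i\mid X_A^0,K_1,\dots,K_{i-1})\ge NR-(i-1)\eta .
\]
Summing over $i\le\nu$ gives
\[
H(K_1,\dots,K_\nu\mid X_A^0)\ge\nu NR-\nu^2\eta .
\]

Now silence $p_{a+1},\dots,p_{a+b}$. The views of $A$ do not change. Let $W$ consist of the symbols sent by $s$ to the $p_j$ with $j>a+b$. All terminal views are functions of $X_A^0$, $W$ and noise that is independent of $\omega$. So $H(K_1,\dots,K_\nu\mid X_A^0,W)\le\nu\eta$. Moreover,
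\[
H(W)\le N\sum_{j=a+b+1}^{k}(k-j+1)=N\binom{k-b-\ell+\nu}{2}.
\]
Together, these give $\nu NR\le N\binom{k-b-\ell+\nu}{2}+(\nu^2+\nu)\eta$. This proves Theorem~\ref{thm:conv}.

\subsection*{Observed Terminals}
We apply the usual symmetrization argument to the first network. Partition the relays into sets $B,B',C$ of sizes $b$, $b$ and $d-2b$. The non-causal adversary observes $t$ and so learns all its error-free inputs. It draws $\omega'$ from the law of $\omega$ conditioned on $Y_C$, and changes $Y_B(\omega)$ into $Y_B(\omega')$. The terminal receives
\[
\bigl(Y_B(\omega'),\ Y_{B'}(\omega),\ Y_C\bigr)
\]
and must output $K_1(\omega)$ with probability at least $1-\epsilon$.

The pair $(\omega,\omega')$ is exchangeable. The same input arises when the true randomness is $\omega'$ and the adversary attacks $B'$ in the same way. So the output also equals $K_1(\omega')$ with probability at least $1-\epsilon$, and $\Pr[K_1(\omega)\ne K_1(\omega')]\le2\epsilon$. Since $\omega'$ depends on $\omega$ only through $Y_C$, Fano's inequality gives $H(K_1\mid Y_C)\le\eta$. Split $C$ into $A$ and $E$ with $|A|=\ell$. Then \eqref{eq:cut} holds with $|E|=d-2b-\ell$. \hfill$\blacksquare$

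\begin{thebibliography}{99}
\bibitem{SL} R. Sayyari and M. Langberg, ``Secret key-distribution over networks with node-based adversarial errors,'' arXiv:2606.19305, 2026.
\bibitem{RSK} K. V. Rashmi, N. B. Shah, and P. V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, 2011.
\bibitem{SRK} N. B. Shah, K. V. Rashmi, and P. V. Kumar, ``Information-theoretically secure regenerating codes for distributed storage,'' arXiv:1107.5279, 2011.
\bibitem{SRR} N. B. Shah, K. V. Rashmi, and K. Ramchandran, ``Distributed secret dissemination across a network,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 9, no. 7, 2015.
\bibitem{LE} M. Langberg and M. Effros, ``Multiple key-cast over networks,'' arXiv:2302.03524, 2023.
\bibitem{SLp} R. Sayyari and M. Langberg, ``Secure (multiple) key-cast over networks: Multiple eavesdropping nodes,'' arXiv:2605.12209, 2026.
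\bibitem{BGW} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.
\bibitem{AAPP} I. Abraham, G. Asharov, S. Patil, and A. Patra, ``Detect, pack and batch: Perfectly-secure MPC with linear communication and constant expected time,'' in \emph{Proc. EUROCRYPT}, 2023.
\bibitem{PER} S. Pawar, S. El Rouayheb, and K. Ramchandran, ``Securing dynamic distributed storage systems against eavesdropping and adversarial attacks,'' arXiv:1009.2556, 2010.
\bibitem{HLKB} W. Huang, M. Langberg, J. Kliewer, and J. Bruck, ``Communication efficient secret sharing,'' arXiv:1505.07515, 2015.
\bibitem{RKV} A. S. Rawat, O. O. Koyluoglu, and S. Vishwanath, ``Centralized repair of multiple node failures with applications to communication efficient secret sharing,'' arXiv:1603.04822, 2016.
\bibitem{BJ} R. Bitar and S. Jaggi, ``Communication efficient secret sharing in the presence of malicious adversary,'' arXiv:2002.03374, 2020.
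\bibitem{Jaggi} S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, and M. M\'edard, ``Resilient network coding in the presence of Byzantine adversaries,'' in \emph{Proc. INFOCOM}, 2007.
\bibitem{Zhang} Q. Zhang, S. Kadhe, M. Bakshi, S. Jaggi, and A. Sprintson, ``Talking reliably, secretly, and efficiently: A `complete' characterization,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2015.
\bibitem{RSRK} K. V. Rashmi, N. B. Shah, K. Ramchandran, and P. V. Kumar, ``Regenerating codes for errors and erasures in distributed storage,'' arXiv:1202.1050, 2012.
\bibitem{HC} M. Hayashi and N. Cai, ``Asymptotically secure network code for active attacks,'' \emph{IEEE Trans. Commun.}, 2021.
\bibitem{RB} T. Rabin and M. Ben-Or, ``Verifiable secret sharing and multiparty protocols with honest majority,'' in \emph{Proc. STOC}, 1989.
\bibitem{CDFPW} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o, and D. Wichs, ``Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors,'' in \emph{Proc. EUROCRYPT}, 2008.
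\end{thebibliography}

\end{document}
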